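# When Does the t-Curve Separate p-Hacking from Publication Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the distribution of published t-statistics, the t-curve, determines true effects under both p-hacking and selective publication. We assume that researchers report a large first result unchanged, report the best result of a badly failed search, and do not invent large results. Search errors are smooth, light-tailed and independent of true effects, and the publication probability is constant in each tail. The form of p-hacking is otherwise unknown. If standardized effects have a heavy right tail, the t-curve identifies their distribution, the error from searching, and the extent of selection. When analyses are unbiased, jointly normal and nonnegatively correlated with the first, it suffices that the tail variance of standardized effects exceed the golden ratio and that the tail not be exactly exponential. The constant is sharp and the exception is necessary. In the one- and two-sided models of Cai, Pernoud and Xu (2026), published estimates and standard errors identify every effect distribution. Under one-sided selection, with a common number of independent draws and bounds on moments and parameters, the effect of p-hacking on bias can be estimated at a polynomial rate.

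## 1 Introduction

A published literature reflects the effects that were studied, the searches that researchers conducted, and the decisions of journals. A meta-analyst sees only the combined outcome. Correcting the literature, or deciding whether reform should target authors or editors, requires taking it apart.

Cai, Pernoud and Xu (2026), hereafter CPX, show why the decomposition matters. Following Simonsohn (2020), they model fast p-hacking as redrawing estimates and slow p-hacking as nudging them past a significance threshold. They prove that p-hacking can either mitigate or exacerbate the bias from selective publication. To learn which has occurred, they assume that effects are normal given standard errors and that researchers have identical costs and redraw independently. Some restriction is unavoidable: Faridani (2026) exhibits selective reporting whose t-curve is exactly that of an honest literature with larger effects.

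We show that a feature of behavior can replace normality. Researchers stop when they succeed and keep searching when they fail. The t-curve therefore displays the same effects twice: through nearly honest noise on the far right, and through the noise of a completed search on the left. We maintain this behavior, a publication probability that is constant in each tail, and regularity and independence conditions on search errors (Assumptions 1 and 2).

Proposition 1 shows that if publication is a step function, the t-curve always identifies the extent of selection. Theorem 1 shows that if standardized effects have a heavy right tail, the t-curve identifies their entire distribution. The analyses that researchers try may be biased and correlated, and their number may vary across researchers. No replications or variation in standard errors are needed.

Theorem 2 treats lighter tails when analyses are unbiased, jointly normal and nonnegatively correlated with the first. Apart from exactly exponential tails, identification holds whenever the tail variance of standardized effects exceeds $(1+\sqrt5)/2$. Theorem 3 shows that it can fail at every smaller positive tail variance and at every exponential rate.

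In the one- and two-sided models of CPX, Theorem 4 identifies the joint distribution of effects and standard errors with no distributional restriction at all. Theorem 5 turns to estimation under one-sided selection, with a common number of independent draws and uniform bounds on moments and parameters. The mean effect and the counterfactual mean without p-hacking can then be estimated at a polynomial rate. The rate is nearly root-$N$ when standardized effects are bounded.

Section 2 presents the model. Section 3 studies p-hacking of unknown form, Section 4 the CPX model, and Section 5 estimation. Section 6 discusses what remains open.

### 1.1 Related Literature

The closest result is Theorem 6 of CPX. We borrow two of its ideas: continuing a Gaussian convolution analytically from a tail, and recovering the extent of selection by accounting for total mass. Their proof learns the effect distribution from the upper tail. Ours also uses insignificant results, and so relies on their tie-breaking rule, which their proof does not need.

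Other identification results use different information. Andrews and Kasy (2019) identify selection without p-hacking, from replications or from independence between effects and standard errors. Brodeur et al. (2023) separate the two distortions using journal submissions. Mathur (2024) fits a parametric model to nonaffirmative results, assuming that the published ones come from unhacked studies. Chen et al. (2025) identify the distribution of absolute standardized effects from a region where the t-curve is undistorted. Here p-hacking may distort every region. The use of large t-statistics as a benchmark appears in Brodeur, Cook and Heyes (2020).

A second literature studies detection and its limits (Elliott, Kudrin and Wüthrich 2022; Moss and De Bin 2023; Faridani 2026). Our counterexamples adapt Faridani's device of exchanging the roles of effect and noise. Gassiat, Le Corff and Lehéricy (2022) also use complex analysis to deconvolve unknown noise, for light-tailed multivariate signals.

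## 2 Setting

A latent study has effect $\Theta$ and standard error $\Sigma>0$. Its standardized effect $H=\Theta/\Sigma$ has law $\mu$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. A study passes through four stages.

1. **(Initial result)** The researcher obtains $Z=H+\varepsilon$, where $\varepsilon\sim N(0,1)$.
2. **(Search)** A completed search would give the best result $Z^*=H+\xi$. No available analysis exceeds $H+\bar\xi$. Here $\varepsilon\le\xi\le\bar\xi$, and $K$ denotes the law of $\xi$.
3. **(Report)** The researcher reports $(\hat X,\hat\Sigma)$, with t-statistic $\hat Z=\hat X/\hat\Sigma$.
4. **(Publication)** Given all of the above, the report is published ($D=1$) with probability $p(\hat Z)$.

The *t-curve* is the law of $\hat Z$ given $D=1$. The significance threshold $t>0$ is known.

**Assumption 1.** The errors $(\varepsilon,\xi,\bar\xi)$ are independent of $(\Theta,\Sigma)$, and $\mathbb E e^{\lambda\bar\xi}<\infty$ for every $\lambda>0$. Moreover, $K=K_0*N(0,v)$ for some law $K_0$ and some $v>0$.

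**Assumption 2.** There are constants $l<t\le u$ and $\delta\in[1,\infty)$ such that:

(a) $\hat Z=Z^*$ if $Z^*\le l$, and $\hat Z>l$ otherwise;

(b) $\hat Z=Z$ if $Z>u$;

(c) $\hat Z\le\max\{u,H+\bar\xi\}$;

(d) $\hat\Sigma=\Sigma$ if $\hat Z\notin(l,u]$;

(e) $p=1/\delta$ on $(-\infty,l]$ and $p=1$ on $(u,\infty)$.

**Model of p-hacking.** Inside the window $(l,u]$, estimates and standard errors may be manipulated in any way. Stopping rules may be random and may differ across researchers. Enlarging the window preserves Assumption 2, so identification does not require knowing $l$ or $u$.

We single out two search technologies.

- Under *Gaussian search*, each researcher has a random type $(M,J,\Omega)$, with $1\le M\le J$ and $\mathbb EJ<\infty$. Given the type, $(\varepsilon_1,\dots,\varepsilon_J)\sim N(0,\Omega)$, where $\Omega$ is a correlation matrix with $\Omega_{1j}\ge0$. Then $\varepsilon=\varepsilon_1$, $\xi=\max_{j\le M}\varepsilon_j$ and $\bar\xi=\max_{j\le J}\varepsilon_j$. Allowing $J>M$ lets a promising result prompt extra analyses.
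- Under *independent search*, $\Omega$ is the identity and $M=J$ is bounded.

The last condition of Assumption 1 holds if $\Omega-v\mathbf 1\mathbf 1^\top$ is positive semidefinite for every type. Under independent search one can take $v=1/\max M$.

The one-sided CPX model has independent search, with $M$ equal to their maximal number of draws $n^*$. It satisfies Assumption 2 with $l=0$ and $u=t_w$, their bound on slowly hacked t-statistics. Indeed, by their Proposition 6, all stopping and manipulation thresholds are positive. A researcher whose draws are all nonpositive therefore makes $n^*$ draws and reports the largest.

**Remark 1.** Assumption 2(a) is substantive. Suppose instead that a researcher redraws with probability $\rho\in(0,1)$ after each result below $t$ and reports the last draw. Given $H=h$, the report has density

$$\phi(z-h)\,\frac{1-\rho\mathbf 1\{z<t\}}{1-\rho\Phi(t-h)}.$$

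The t-curve is then that of an honest literature with stronger selection and effect law proportional to $\mu(dh)/(1-\rho\Phi(t-h))$. Moss and De Bin (2023) and Chen et al. (2025) give equivalences of this kind.

**Publication rule.** Assumption 2 leaves $p$ free inside the window. The *step rule* is the one-sided rule of CPX, with $p(z)=1/\delta$ for $z<t$ and $p(z)=1$ for $z\ge t$.

**Parameters of interest.** In the notation of CPX, the mean published estimates without and with p-hacking are

$$\mathbb E(\gamma)=\frac{\mathbb E[\Sigma Z\,p(Z)]}{\mathbb E\,p(Z)},\qquad \mathbb E(\gamma_h)=\mathbb E(\hat X\mid D=1),$$

whenever these exist. Comparing them with $\mathbb E(\Theta)$ shows whether p-hacking mitigates or exacerbates bias. The second mean is observed. Under the step rule, the first is determined by $\delta$ and the law of $(\Theta,\Sigma)$.

A parameter is *identified* if it takes the same value in every literature that satisfies the maintained assumptions and generates the same data. Tail conditions are imposed only on the true literature.

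## 3 p-Hacking of Unknown Form

### 3.1 Benchmark: The Extent of Selection

**Proposition 1.** Under Assumptions 1 and 2, the t-curve identifies the law of $Z^*$, and the published law of $(\hat X,\hat\Sigma)$ identifies that of $(Z^*,\Sigma)$. Under the step rule, the t-curve also identifies $\delta$.

*Proof.* See Appendix A.1.

The law of $Z^*$ is $K*\mu$. What remains is to factor a convolution in which both factors are unknown.

### 3.2 Heavy Tails

Let $\lambda_0=\sup\{\lambda\ge0:\mathbb Ee^{\lambda H}<\infty\}$.

**Definition 1.** The law $\mu$ is *heavy-tailed* if $\lambda_0=0$. It is *exactly exponential* if $0<\lambda_0<\infty$ and $\lambda\mapsto\mathbb E[e^{\lambda H};H>0]$ extends to a meromorphic function on $\mathbb C$.

Student and lognormal laws are heavy-tailed. So is $H$ in the specification that CPX estimate, where $\Theta$ is normal and $\Sigma$ is an independent gamma variable. Exponential and Laplace laws are exactly exponential.

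**Theorem 1.** Maintain Assumptions 1 and 2. Suppose that $\mu$ is heavy-tailed or, more generally, that $\lambda_0<\infty$ and $\mu$ is not exactly exponential. Then the t-curve identifies $\mu$, $K$ and $\delta$. The published law of $(\hat X,\hat\Sigma)$ identifies the law of $(\Theta,\Sigma)$ and hence, under the step rule, $\mathbb E(\gamma)$.

*Proof.* See Appendix A.2.

Hacked results can be arbitrarily large, but they have a light tail, because they start from a first result below $u$. Two rival explanations must therefore agree about large effects, up to a constant factor and a light-tailed error. Two different light-tailed noise laws cannot act on a heavy tail in the same way to that accuracy.

### 3.3 Gaussian Tails

**Definition 2.** The *tail variance* of $\mu$ is

$$\tau^2=\lim_{\lambda\to\infty}2\lambda^{-2}\log\mathbb Ee^{\lambda H}\in[0,\infty],$$

when the limit exists.

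For a finite mixture of normals, $\tau^2$ is the largest component variance. If $\lambda_0<\infty$, then $\tau^2=\infty$.

**Theorem 2.** Maintain Assumptions 1 and 2 and Gaussian search. Suppose that $\mu$ is not exactly exponential and has tail variance

$$\tau^2>\frac{1+\sqrt5}{2}.$$

Then all conclusions of Theorem 1 hold.

*Proof.* See Appendix A.3.

The condition can be read from the population t-curve, whose tail variance is $1+\tau^2$ by Lemma 1 below. The threshold corresponds to a normal tail with standard deviation about $1.618$.

For intuition, studies whose first result is below $u$ have effects with tail variance at most $\tau^2/(1+\tau^2)$. A further analysis adds one unit of noise. The effect tail dominates the resulting contamination when

$$\tau^2>1+\frac{\tau^2}{1+\tau^2},$$

which rearranges to $\tau^4-\tau^2-1>0$.

### 3.4 Sharpness

**Theorem 3.** Fix $l<t\le u$, $\delta\ge1$ and $\tau^2\in(0,(1+\sqrt5)/2)$. There are two literatures that satisfy Assumptions 1 and 2, Gaussian search and the step rule, both with tail variance $\tau^2$, that have the same published law of $(\hat X,\hat\Sigma)$ but different values of $\mathbb E(\Theta)$. For every $\lambda_0>0$, there is also such a pair with exactly exponential effect laws of rate $\lambda_0$.

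*Proof.* See Appendix A.4.

These examples use the freedom in Assumption 2: researchers sometimes report a barely significant result although a later analysis gave a larger one. The theorem does not say that every law below the threshold is unidentified.

## 4 Fast and Slow p-Hacking

With the structure of the CPX model, no tail condition is needed. In this section $M$ may depend on $\Sigma$. We require that $M$ be independent of $\Theta$ given $\Sigma$, and that the errors $\varepsilon_1,\varepsilon_2,\dots$ be independent of $(\Theta,\Sigma,M)$.

We also consider the two-sided CPX model, in which $p(z)=1/\delta$ for $|z|<t$ and $p(z)=1$ otherwise. We use only the following consequences of their Proposition 5. Given $\Sigma=s$, there are $n(s)$ independent potential draws $H+\varepsilon_j$ and a cutoff $l(s)\in(0,t]$. If all draws lie in $(-l(s),l(s))$, the one largest in absolute value is reported. Otherwise $|\hat Z|\ge l(s)$. Significant first draws are reported, and insignificant reports have $\hat\Sigma=\Sigma$.

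**Theorem 4.** In each of the following cases, the published law of $(\hat X,\hat\Sigma)$ identifies $\delta$, the law of $(\Theta,\Sigma)$, and the law of the maximal number of draws given $\Sigma$, whatever the law of $(\Theta,\Sigma)$.

(a) Assumption 2, the step rule and independent search hold, and the law of $M$ given $\Sigma$ belongs to a known family that is totally ordered by first-order stochastic dominance.

(b) The two-sided CPX model holds.

*Proof.* See Appendix A.5.

Taking the family of point masses in (a) removes normality from Theorem 6 of CPX. Taking all laws on $\{1,2\}$ covers an unknown share of researchers who redraw once, with arbitrary thresholds inside the window. In (b), the density of the t-curve given $\Sigma=s$ vanishes at zero to order exactly $n(s)-1$, and its shape near zero determines the effect distribution.

## 5 Estimation

Identification by analytic continuation and deconvolution could in principle permit only logarithmic rates. The next result rules this out for the parameters of interest.

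Fix known constants $l<t\le u$, $b\ge1$ and $m>0$. Let $\mathcal P$ consist of the literatures that satisfy Assumption 2, the step rule and independent search, with an unknown constant $M=n\le b$, with $\delta\le b$, and with

$$\mathbb E|H|^m+\mathbb E(\Theta^2+\Sigma^2+\hat X^2)\le b.$$

**Theorem 5.** Suppose we observe $N$ independent published reports.

(a) There are constants $C,\alpha>0$ and estimators of $\delta$, $\mathbb E(\Theta)$, $\mathbb E(\gamma)$ and $\mathbb E(\gamma_h)$ whose mean absolute errors are at most $CN^{-\alpha}$, uniformly over $\mathcal P$.

(b) On the subclass where $|H|\le b$, this holds for every $\alpha<1/2$.

*Proof.* See Appendix A.6.

Part (a) allows atoms, power-law tails of $H$, and arbitrary dependence between effects and standard errors. The constants are not explicit, so the theorem does not promise precision in small meta-analyses.

## 6 Conclusion

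Under Assumptions 1 and 2, a heavy right tail is enough to recover true effects from a t-curve distorted by p-hacking of unknown form. Under Gaussian search, the golden ratio is the sharp tail-variance threshold for this guarantee, apart from exactly exponential tails. In the CPX model, whether p-hacking mitigated or exacerbated bias is identified without a parametric effect distribution.

Several cases remain open. Theorems 2 and 3 do not cover a tail variance that equals zero, equals the golden ratio, or fails to exist. We have no rates for p-hacking of unknown form. Our two-sided result requires a common number of draws given the standard error, and equal publication probabilities for significant results of either sign.

## References

Andrews, I. and M. Kasy (2019). Identification of and correction for publication bias. *American Economic Review* 109, 2766–2794.

Brodeur, A., S. Carrell, D. Figlio and L. Lusher (2023). Unpacking p-hacking and publication bias. *American Economic Review* 113, 2974–3002.

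Brodeur, A., N. Cook and A. Heyes (2020). Methods matter: p-hacking and publication bias in causal analysis in economics. *American Economic Review* 110, 3634–3660.

Cai, Y., A. Pernoud and B. Xu (2026). Does p-hacking mitigate or exacerbate the effects of publication bias? arXiv:2609.05372.

Chen, H., J. Guan, E. van Zwet and N. Ignatiadis (2025). Empirical Bayes learning from selectively reported confidence intervals. arXiv:2512.13622.

Elliott, G., N. Kudrin and K. Wüthrich (2022). Detecting p-hacking. *Econometrica* 90, 887–906.

Faridani, S. (2026). When is p-hacking detectable? arXiv:2506.20035, version of November 2026.

Gassiat, É., S. Le Corff and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50, 303–323.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Mathur, M. B. (2024). P-hacking in meta-analyses: A formalization and new meta-analytic methods. *Research Synthesis Methods* 15, 483–499.

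Moss, J. and R. De Bin (2023). Modelling publication bias and p-hacking. *Biometrics* 79, 319–331.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Simonsohn, U. (2020). p-Hacking fast and slow. *Data Colada* 91.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

## Appendix A: Proofs of Main Results

Primes always denote a second literature. We enlarge the window so that it serves both. The constant $C$ may change from line to line. Put $c=1/\mathbb P(D=1)$ and $a=c/\delta$, and define

$$L(\lambda)=\int e^{\lambda h}\,d\mu(h),\qquad A(\lambda)=\int e^{\lambda x}\,dK(x),\qquad T(\lambda)=\int e^{\lambda h}\Phi(u-h)\,d\mu(h).$$

The function $A$ is entire, because $\varepsilon\le\xi\le\bar\xi$.

### A.1 Proof of Proposition 1

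For $z\le l$ and a Borel set $I$, parts (a), (d) and (e) of Assumption 2 give

$$\mathbb P(\hat Z\le z,\hat\Sigma\in I\mid D=1)=a\,\mathbb P(Z^*\le z,\Sigma\in I).$$

The right side is a mixture of normal distribution functions with variance $v$. It is thus real analytic in $z$, and is determined on all of $\mathbb R$. Taking $I=(0,\infty)$, which uses only the t-curve, and letting $z\to\infty$ identifies $a$. The laws of $Z^*$ and $(Z^*,\Sigma)$ follow.

Under the step rule, let $q=\mathbb P(\hat Z<t\mid D=1)$. Then $q=a\,\mathbb P(\hat Z<t)$ and $1-q=c\,\mathbb P(\hat Z\ge t)$. Hence

$$\delta=\frac{1-q}{a-q},\qquad a-q=a\,\mathbb P(\hat Z\ge t)\ge a\,\mathbb P(Z>u)>0.\tag{1}$$

This identifies $\delta$. ∎

### A.2 Proof of Theorem 1

Define the measure $\nu(\cdot)=\mathbb P(\hat Z\in\cdot\,,\ Z\le u<\hat Z)$. By Assumption 2(b), the law of $\hat Z$ equals $\phi*\mu+\nu$ on $(u,\infty)$.

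**Lemma 1.** We have $\int e^{\lambda z}d\nu<\infty$ for all $\lambda\ge0$. Under Gaussian search, for all $\lambda\ge0$,

$$e^{\lambda^2/2}\le A(\lambda)\le Ce^{\lambda^2/2},\qquad \int e^{\lambda z}d\nu\le Ce^{\lambda^2/2}T(\lambda),\tag{2}$$

with $C=\mathbb EJ$. In that case, if $\mu$ has tail variance $\tau^2$, the t-curve has tail variance $1+\tau^2$.

*Proof.* On $\{Z\le u<\hat Z\}$ we have $\hat Z\le H+\bar\xi\le u+\bar\xi-\varepsilon$. The first claim follows from the Cauchy–Schwarz inequality.

Under Gaussian search, $e^{\lambda\varepsilon_1}\le e^{\lambda\xi}\le e^{\lambda\bar\xi}\le\sum_{j\le J}e^{\lambda\varepsilon_j}$, which bounds $A$. Given the type, exponential tilting yields

$$\mathbb E[e^{\lambda\varepsilon_j};\,h+\varepsilon_1\le u]=e^{\lambda^2/2}\Phi(u-h-\lambda\Omega_{1j})\le e^{\lambda^2/2}\Phi(u-h).$$

Multiplying by $e^{\lambda h}$, summing over $j$ and integrating gives the bound on $\nu$.

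Finally, the moment generating function of the t-curve is $ce^{\lambda^2/2}L(\lambda)+c\int e^{\lambda z}d\nu+O(e^{u\lambda})$. Since $T\le L$, the last claim follows. ∎

Call $(\mu,K,\nu)$ and $(\mu',K',\nu')$ *matched with constant $\kappa>0$* if

$$K*\mu=K'*\mu'\ \text{ on }\mathbb R,\qquad \phi*\mu+\nu=\kappa(\phi*\mu'+\nu')\ \text{ on }(u,\infty).\tag{3}$$

It is understood that $\mu,\mu',K,K'$ are probability measures, that $A,A'$ are entire, and that $\nu,\nu'$ are measures on $(u,\infty)$ with all exponential moments. By Proposition 1 and Lemma 1, literatures with the same t-curve are matched with $\kappa=c'/c$.

**Lemma 2.** For a matched pair, let $B=A'-\kappa A$.

(i) If $B\equiv0$, then $\kappa=1$, $K=K'$ and $\mu=\mu'$.

(ii) If $B\not\equiv0$ and $\lambda_0<\infty$, then $\mu$ is exactly exponential and $B(\lambda_0)=0$.

(iii) If $\lambda_0=\infty$ and both triples satisfy (2), then for real $\lambda\ge0$,

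$$AL=A'L',\qquad L'\le CL,\qquad |L-\kappa L'|\le C(1+T+T').$$

*Proof.* (i) Since $B(0)=1-\kappa$, we get $\kappa=1$ and $A=A'$. By (3), $A(L-L')=0$ on the imaginary axis. The zeros of $A$ are isolated, so the characteristic functions of $\mu$ and $\mu'$ agree.

(ii) The finite signed measure $\Delta=\phi*\mu-\kappa\,\phi*\mu'$ equals $\kappa\nu'-\nu$ on $(u,\infty)$. Therefore

$$R(\lambda)=e^{-\lambda^2/2}\int e^{\lambda z}\,d\Delta(z)$$

is continuous on $\operatorname{Re}\lambda\ge0$ and holomorphic in the interior. On the imaginary axis, $R=L-\kappa L'$ and $AL=A'L'$, so $BL=A'R$.

Split $L=L_++L_-$ into the integrals over $h>0$ and $h\le0$. On the imaginary axis,

$$BL_+=A'R-BL_-.$$

The left side is holomorphic in the left half-plane and the right side in the right half-plane. Both are continuous up to the axis. By Morera's theorem they join to form an entire function. Dividing by $B$ extends $L_+$ meromorphically to $\mathbb C$.

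The Laplace transform of a positive measure on a half-line is singular at its abscissa of convergence, when that is finite (Widder 1941, Chapter II, Theorem 5b). Thus $\lambda_0$ is a pole of $L_+$, and so $B(\lambda_0)=0$. Since $L_+\le1$ on the negative axis, the pole is not at zero.

(iii) Tonelli's theorem and (3) give $AL=A'L'$, and (2) then gives $L'\le CL$. In particular $L'$ is finite, so $R=L-\kappa L'$ for real $\lambda\ge0$. Also,

$$e^{\lambda^2/2}|R(\lambda)|\le(1+\kappa)e^{u\lambda}+\int e^{\lambda z}\,d(\nu+\kappa\nu').$$

Now apply (2). ∎

Under the hypothesis of Theorem 1, part (ii) forces $B\equiv0$. Part (i) gives $c=c'$, $K=K'$ and $\mu=\mu'$. As $a=a'$, also $\delta=\delta'$.

If the published laws of $(\hat X,\hat\Sigma)$ agree, Proposition 1 shows that $A(i\omega)\,\mathbb E[e^{i\omega H};\Sigma\in I]$ is the same in both literatures for every $I$. Dividing by $A$ away from its isolated zeros identifies the law of $(H,\Sigma)$, and hence that of $(\Theta,\Sigma)$. ∎

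### A.3 Proof of Theorem 2

We need a classical uniqueness principle of Carlson type.

**Lemma 3.** Let $f$ be continuous on the closed first quadrant and holomorphic inside it, with $|f(\lambda)|\le Ce^{C|\lambda|^2}$. Suppose $f$ is bounded on the imaginary axis and $f(\lambda)=O(e^{-\eta\lambda^2})$ on the real axis for some $\eta>0$. Then $f\equiv0$.

*Proof.* On the closed upper half-plane, $g(w)=e^{iCw}f(\sqrt w)$ has exponential type. It is bounded on the real axis and on the positive imaginary axis. By the Phragmén–Lindelöf principle in each quadrant, $g$ is bounded.

A nonzero bounded holomorphic function on the half-plane satisfies $\int\log|g(x)|\,(1+x^2)^{-1}dx>-\infty$ (Koosis 1988, Chapter III). Here $\log|g(x)|\le C-\eta x$ for $x>0$, so the integral is $-\infty$. Hence $g\equiv0$. ∎

If $\lambda_0<\infty$, Theorem 1 applies. Suppose $\lambda_0=\infty$. By Lemma 2(iii), for $\lambda\ge0$,

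$$|B|\,L=A'\,|L-\kappa L'|\le Ce^{\lambda^2/2}(1+T+T').$$

For $0\le\theta\le\lambda$, the Chernoff bound $\Phi(u-h)\le e^{\theta^2/2+\theta(u-h)}$ and the inequality $L'\le CL$ give

$$T(\lambda)+T'(\lambda)\le Ce^{\theta^2/2+u\theta}L(\lambda-\theta).$$

If $\tau^2<\infty$, take $\theta=\lambda\tau^2/(1+\tau^2)$. Then $\theta^2+\tau^2(\lambda-\theta)^2=\lambda^2\tau^2/(1+\tau^2)$, and therefore

$$\limsup_{\lambda\to\infty}\frac{2\log|B(\lambda)|}{\lambda^2}\le1+\frac{\tau^2}{1+\tau^2}-\tau^2=\frac{1+\tau^2-\tau^4}{1+\tau^2}<0.$$

If $\tau^2=\infty$, taking $\theta=\lambda$ shows that the limit superior is $-\infty$.

By (2), $|B(x+iy)|\le Ce^{x^2/2}$ for $x\ge0$. Lemma 3 now gives $B\equiv0$, and we conclude as in Theorem 1. ∎

### A.4 Proof of Theorem 3

Set $\Sigma=\hat\Sigma=1$ in both literatures.

**Step 1: Effects and searches.** Choose constants $r,k,s^2$, a polynomial $w$ and a random variable $Y$ as follows.

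- *Gaussian case.* Let $r=\min\{1,\tau^2\}$, $Y\sim N(0,\tau^2-r)$ and $s^2=1+\tau^2/(1+\tau^2)$. Since $\tau^2$ is positive and below the golden ratio, $1+\tau^2-r<s^2$. Pick an integer $k\ge2$ with $1+\tau^2-r+r/k\le s^2$, and let $w(x)=x(1-x)^k$.
- *Exponential case.* Let $r=1$, $k=2$ and $s^2=3/2$, and let $Y$ be exponential with rate $\lambda_0$. Let $w(x)=x(1-x)^2(x-x_0)$, where $x_0\in(0,1)$ solves $\int e^{\lambda_0y}w(\Phi(y))\,dy=0$.

Let $n=\deg w$, $G(x)=(x+\dots+x^n)/n$ and $G'=G+\eta w$. For small $\eta>0$, both are probability generating functions on $\{1,\dots,n\}$ with every probability at least $1/(2n)$.

Let $M$ have generating function $G$. Give the first $M$ errors common correlation $1-r$, and add one independent error, so that $J=M+1$. Then $\xi$ is distributed as $V+N(0,1-r)$, where $V$ has distribution function $G(\Phi(y/\sqrt r))$. All sums here have independent terms. Assumption 1 holds with $v=r/n$. Define the second search and $V'$ in the same way from $G'$.

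Now let $H$ be distributed as $V'+Y$, and $H'$ as $V+Y$. In both literatures $Z^*$ is distributed as $V+V'+Y+N(0,1-r)$.

The moment generating functions of $V$ and $V'$ are entire, and lie between $e^{r\lambda^2/2}$ and $ne^{r\lambda^2/2}$ for $\lambda\ge0$. So both effect laws have tail variance $\tau^2$ in the Gaussian case. In the exponential case, $L(\lambda)=\mathbb Ee^{\lambda V'}\lambda_0/(\lambda_0-\lambda)$ and $L_-$ is entire. Thus $\mu$ is exactly exponential, and likewise $\mu'$.

The means differ by

$$\mathbb EH-\mathbb EH'=-\eta\sqrt r\int w(\Phi(y))\,dy.$$

In the Gaussian case the integrand is positive. In the exponential case, with $y_0=\Phi^{-1}(x_0)$, we have $\int(e^{\lambda_0y}-e^{\lambda_0y_0})w(\Phi(y))\,dy>0$, so the integral is negative. In both cases $\mathbb EH\ne\mathbb EH'$.

**Step 2: The honest densities are close.** Let $f,f'$ be the densities of $Z,Z'$, and put $g(y)=\frac{d}{dy}w(\Phi(y/\sqrt r))$. Then $f-f'$ is $\eta$ times the convolution of $g$, the law of $Y$, and $\phi$. The function $g$ is integrable. Since $(1-x)^k$ divides $w$, we have $|g(y)|\le Ce^{-ky^2/(2r)}$ for $y\ge0$.

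If an integrable function is $O(e^{-y^2/(2v_1)})$ on $y\ge0$, its convolution with $N(0,v_2)$ is $O(e^{-z^2/(2(v_1+v_2))})$ on $z\ge0$. This follows by splitting the integral at zero. In the Gaussian case we obtain

$$|f(z)-f'(z)|\le C\eta\,e^{-z^2/(2s^2)},\qquad z\ge0.\tag{4}$$

In the exponential case, integration by parts gives $\int e^{\lambda_0y}g(y)\,dy=0$. The convolution of $g$ with the law of $Y$ is therefore

$$-\lambda_0\int_y^\infty e^{\lambda_0(x-y)}g(x)\,dx,$$

which is $O(e^{-y^2})$ for $y\ge0$. Convolving with $\phi$ gives (4) again.

**Step 3: Reports hide the difference.** Let $W=H+\varepsilon_J$, and let $\psi$ be the density of $\mathbb P(W\in\cdot\,,\,l<Z\le u)$. Define $\psi'$ likewise.

Uniformly in small $\eta$, both effect laws dominate a positive multiple of $N(0,\tau^2)$ in the Gaussian case, and of $\int_0^uN(y,1)\,dy$ in the exponential case. Under any of these normal components, condition on a value of $Z$ in $(\max\{l,0\},u]$. Then $W$ is normal with variance $s^2$ and mean in $[0,u]$. Consequently,

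$$\min\{\psi(z),\psi'(z)\}\ge C^{-1}e^{-z^2/(2s^2)},\qquad z>u.$$

By (4), for small $\eta$ we have $|f-f'|\le\min\{\psi,\psi'\}$ on $(u,\infty)$.

In the first literature, report $Z^*$ if $Z^*\le l$, and report $Z$ if $Z>u$. If $l<Z\le u<W$, report $W$ with probability $(f'-f)_+(W)/\psi(W)$. In all remaining cases report $t$. In the second literature do the same, using $(f-f')_+/\psi'$.

Assumption 2 holds under the step rule. The two laws of $\hat Z$ agree on $(-\infty,l]$, have density $\max\{f,f'\}$ on $(u,\infty)$, and put their remaining mass at $t$. They are therefore equal, and so are the published laws. ∎

### A.5 Proof of Theorem 4

**Lemma 4.** Suppose two triples are matched with $\kappa=1$ and satisfy (2), and that $K,K'$ come from independent search. If the laws of $M$ and $M'$ are comparable under first-order stochastic dominance, then they are equal and $\mu=\mu'$.

*Proof.* By Lemma 2(i), it suffices to show that the laws of $M$ and $M'$ are equal. Suppose they differ and, by symmetry, that $M'$ dominates. Then $B=A'-A>0$ on $(0,\infty)$. Lemma 2(ii) forces $\lambda_0=\infty$.

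Exponential tilting gives, as $\lambda\to\infty$,

$$\mathbb Ee^{\lambda\max_{j\le n}\varepsilon_j}=ne^{\lambda^2/2}\,\mathbb P(\varepsilon_1+\lambda\ge\varepsilon_j\text{ for }2\le j\le n)=e^{\lambda^2/2}\big(n+O(e^{-\lambda^2/4})\big).$$

With $\rho=\mathbb EM/\mathbb EM'\in(0,1)$, it follows that

$$L'/L=A/A'=\rho+O(e^{-\lambda^2/4}).\tag{5}$$

Suppose first that $\mu$ is unbounded above. Then $e^{x\lambda}=o(L(\lambda))$ for every $x$. Since $T(\lambda)\le e^{x\lambda}+\Phi(u-x)L(\lambda)$ for every $x$, we get $T=o(L)$. The same bound and $L'\le CL$ give $T'=o(L)$. Lemma 2(iii) then yields $L'/L\to1$, contradicting (5).

Suppose instead that $\mu$ is bounded above. Then $f=L'-\rho L$ is holomorphic in the right half-plane and continuous up to the imaginary axis, with $|f(\lambda)|\le Ce^{C\operatorname{Re}\lambda}$. By (5), $f(\lambda)=O(e^{-\lambda^2/5})$ on the positive axis. Lemma 3 gives $f\equiv0$, whereas $f(0)=1-\rho>0$. ∎

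**Proof of (a).** Given $(\Theta,\Sigma,M)$, the variable $Z^*$ has a normal component of variance $1/\max M$. So the proof of Proposition 1 still applies. Two literatures with the same data thus share $a$, $\delta$, $c$ and the law of $(Z^*,\Sigma)$. By Assumption 2(d) and (e), they also share the law of $(\hat Z,\Sigma)$ on $\{\hat Z>u\}$.

For almost every $s$, their conditional laws given $\Sigma=s$ are therefore matched with $\kappa=1$. They satisfy (2) by Lemma 1, applied conditionally. Lemma 4 completes the proof.

**Proof of (b).** For a finite signed measure $\sigma$ and $z>0$, define

$$f_{n,\sigma}(z)=n\int\phi(z-h)\,[\Phi(z-h)-\Phi(-z-h)]^{n-1}\,d\sigma(h).$$

The function $F(x)=\int e^{xh-nh^2/2}d\sigma(h)$ is entire, and vanishes identically only if $\sigma=0$. By Fubini's theorem,

$$f_{n,\sigma}(z)=n\,\phi(z)\int_{[-z,z]^{n-1}}F\Big(z+\sum_iy_i\Big)\prod_i\phi(y_i)\,dy.$$

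If the first nonzero Taylor term of $F$ at zero is $\beta x^k$, then as $z\downarrow0$,

$$f_{n,\sigma}(z)\sim n(2\pi)^{-n/2}\,2^{n-1}\beta\;\mathbb E(1+U)^k\;z^{n-1+k}.\tag{6}$$

Here $U$ is a sum of $n-1$ independent uniform variables on $[-1,1]$. Its odd moments vanish, so $\mathbb E(1+U)^k\ge1$.

Let $\pi,\pi'$ be the densities of the two laws of $\Sigma$ with respect to their sum. Let $\mu_s$ be the law of $H$ given $\Sigma=s$, and put $\sigma_s=a\pi(s)\mu_s$. For $0<z<l(s)$, the published density at $(z,s)$ is $f_{n(s),\sigma_s}(z)$. Equal data therefore imply, for almost every $s$, that $f_{n(s),\sigma_s}=f_{n'(s),\sigma'_s}$ on an interval to the right of zero.

For a nonzero positive measure, $k=0$ in (6). Hence $\sigma_s$ and $\sigma'_s$ are both nonzero, and $n(s)=n'(s)$. Applying (6) to $\sigma_s-\sigma'_s$ gives $\sigma_s=\sigma'_s$. Integrating over $s$ shows that $a=a'$ and that the laws of $(H,\Sigma)$ agree. Finally, $\delta=(1-q)/(a-q)$ as in (1), now with $q=\mathbb P(|\hat Z|<t\mid D=1)$. ∎

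### A.6 Proof of Theorem 5

Consider the following observable moments: $q$, and $\mathbb E[\hat\Sigma^j\mathbf 1\{\hat Z\in I\}\mid D=1]$ for $j\in\{0,1\}$, where $I=(-\infty,z]$ with $z\le l$ or $I=(z,\infty)$ with $z\ge u$. Take two literatures in $\mathcal P$ whose moments all differ by at most $d>0$, and put $\Lambda=\log(1/d)$.

Call a quantity *negligible* if its absolute value is at most $Cd^\alpha$, for constants $C,\alpha>0$ that depend only on $\mathcal P$. We show that the differences in $\delta$, $\mathbb E(\Theta)$ and $\mathbb E(\gamma)$ are negligible. These parameters are bounded on $\mathcal P$, so we may assume $d$ is small.

On $\mathcal P$ we have $a\in[1/b,1]$ and $c\in[1,b]$. The moment bound keeps $\mathbb P(Z>u)$ away from zero. Thus (1) gives

$$|\delta-\delta'|\le C(|a-a'|+d).\tag{7}$$

**Step 1: The numbers of draws agree for small $d$.** Otherwise, take a sequence of pairs with $d\to0$ and fixed $n\ne n'$. The measures $\mu,\mu',\nu,\nu'$ are tight, by the moment bound and the inequality $\hat Z\le u+\bar\xi-\varepsilon$ from the proof of Lemma 1. Pass to a subsequence along which they converge weakly and $a,a',\delta,\delta'$ converge.

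In the limit, $aK*\mu=a'K'*\mu'$ on $(-\infty,l]$, and hence on $\mathbb R$ by analyticity. So $a=a'$, and (7) gives $c=c'$. The limiting triples, with $\nu,\nu'$ restricted to $(u,\infty)$, are thus matched with $\kappa=1$. They satisfy (2) by Fatou's lemma, because $e^{\lambda h}\Phi(u-h)$ is bounded and continuous in $h$. This contradicts Lemma 4.

**Step 2: Propagation of smallness.** Suppose $f$ is entire, $|f(x+iy)|\le Ce^{Cy^2}$, and $|f|\le Cd^\alpha$ on a real half-line. Take a disc of radius $\sqrt\Lambda$ centered on the half-line, and slit it along a radius contained in the half-line. On the circle, $|f|\le Cd^{-C}$. The two-constants theorem (Ransford 1995, Section 4.3) bounds $\log|f|$ by the average of its boundary bounds under harmonic measure. Hence

$$|f(z)|\le Cd^{\,\alpha(1-\omega)-C\omega},\tag{8}$$

where $\omega$ is the harmonic measure of the circle seen from $z$.

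The tip of the slit is a regular boundary point. By scaling, $\omega\to0$ as the distance from $z$ to the center, divided by $\sqrt\Lambda$, tends to zero. So $f$ is negligible within distance $\beta\sqrt\Lambda$ of the half-line, for some $\beta>0$. Below, the growth condition follows from $|\Phi(x+iy)|\le e^{y^2/2}$.

**Step 3: Joining the two tails.** For $j\in\{0,1\}$, let $\mu_j(\cdot)=\mathbb E[\Sigma^j;H\in\cdot\,]$. Put

$$\sigma=a\mu_j-a'\mu'_j,\qquad \zeta=c\mu_j-c'\mu'_j,\qquad \theta=c'(1/\delta-1/\delta'),$$

so that $\sigma=\zeta/\delta+\theta\mu'_j$. These measures have uniformly bounded total variation.

The function $F(z)=\int\Phi(z-h)^n\,d\sigma(h)$ satisfies $|F|\le d$ on $(-\infty,l]$. By Step 2 it is negligible on $(-\infty,2z_0]$, where $z_0=\beta\sqrt\Lambda$ for a suitable $\beta>0$.

Let $U(z)=\int\Phi(h-z)\,d\zeta(h)$. A report above $z\ge u$ with $Z\le u$ requires $\bar\xi-\varepsilon>z-u$. Hence $|U(z)|\le d+Ce^{-(z-u)^2/4}$ for $z\ge u$, which is negligible on $[z_0,\infty)$. By Step 2, $U(z+iy)$ is negligible for $z\ge z_0$ and $|y|\le\beta_1\sqrt\Lambda$, for some $\beta_1>0$.

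For a standard normal variable $W$, Gaussian integration gives

$$U_n(z):=\int\Phi\big(\sqrt n(h-z)\big)\,d\zeta(h)=\mathbb E\,U\big(z+i\sqrt{1-1/n}\;W\big).$$

The event $|W|>\beta_1\sqrt\Lambda$ contributes at most $C\int_{|x|>\beta_1\sqrt\Lambda}e^{-x^2/(2n)}dx$. Thus $U_n$ is negligible on $[z_0,\infty)$.

Write $\xi=\bar\varepsilon+S$, where $\bar\varepsilon\sim N(0,1/n)$ is the average of the $n$ errors. Then $S\ge0$ is independent of $\bar\varepsilon$ and has a sub-Gaussian tail. So $\int[1-\Phi(z-h)^n]\,d\zeta=\mathbb E\,U_n(z-S)$ is negligible for $z\ge2z_0$. Uniformly in such $z$,

$$\sigma(\mathbb R)-F(z)=\theta\int[1-\Phi(z-h)^n]\,d\mu'_j(h)+\text{a negligible term}.\tag{9}$$

Take $j=0$ and $z=2z_0$. Then $\sigma(\mathbb R)=a-a'$, and $|\theta|\le C(|a-a'|+d)$ by (7). The integral in (9) tends to zero with $d$, uniformly on $\mathcal P$, so its contribution can be absorbed on the left. It follows that $a-a'$, $\delta-\delta'$ and $\theta$ are negligible.

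For either $j$, (9) at $z=2z_0$ now shows that $\sigma(\mathbb R)$ is negligible. Using (9) once more, $F$ is negligible on all of $\mathbb R$.

**Step 4: Replacing the search error by honest noise.** By the Cauchy–Schwarz and Markov inequalities, $K*\sigma$ has total variation at most $Cr^{-m/2}$ outside $[-r,r]$, for $r\ge1$. Its distribution function is $F$. Integrate by parts on $[-r,r]$, with $r$ a small power of $1/d$. The Fourier transforms then satisfy

$$|\hat K(\omega)\hat\sigma(\omega)|\le C(1+|\omega|)\,d^\alpha.\tag{10}$$

We have $\hat K(\omega)=e^{-\omega^2/(2n)}\psi(\omega)$, where $\psi(\omega)=\mathbb Ee^{i\omega S}$ is entire. If $n=1$, then $\psi=1$. If $n\ge2$, use polar coordinates for the residuals $\varepsilon_i-\bar\varepsilon$. They express $S$ as a $\chi_{n-1}$ variable times an independent variable with values in a compact subset of $(0,\infty)$. The density of $S$ is therefore smooth on $[0,\infty)$, has rapidly decreasing derivatives, and vanishes at zero to order exactly $n-2$. Repeated integration by parts gives $|\psi(\omega)|\sim c_n|\omega|^{-(n-1)}$ with $c_n>0$.

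So $\psi$ has finitely many real zeros, each of order at most some $k\ge1$. At distance at least $\eta\in(0,1)$ from them, (10) yields

$$e^{-\omega^2/2}|\hat\sigma(\omega)|\le C(1+|\omega|)^n\eta^{-k}d^\alpha.$$

Use this bound for $|\omega|\le\sqrt\Lambda$, with $\eta=d^{\alpha/(2k)}$. Near the zeros and for $|\omega|>\sqrt\Lambda$, use $|\hat\sigma|\le C$. Then $\int e^{-\omega^2/2}|\hat\sigma|\,d\omega$ is negligible. By Fourier inversion, so is $\sup|\phi*\sigma|$.

The function $\phi*\sigma$ is the density of the difference between $a\,\mathbb E[\Sigma^j;Z\in\cdot\,]$ and its primed counterpart. Moreover, $\mathbb E[1+|\Sigma Z|;\,|Z|>r]\le Cr^{-m/2}$. Each of

$$a\,\mathbb E\,p(Z),\qquad a\,\mathbb E[\Sigma Z],\qquad a\,\mathbb E[\Sigma Z\,p(Z)]\tag{11}$$

thus differs between the two literatures by at most $C(r^2\sup|\phi*\sigma|+r^{-m/2}+|\delta-\delta'|)$. This is negligible when $r$ is a small power of $1/d$. Since $\mathbb E(\Theta)=\mathbb E[\Sigma Z]$ and $\mathbb E\,p(Z)\ge1/b$, the differences in $\mathbb E(\Theta)$ and $\mathbb E(\gamma)$ are negligible.

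**Step 5: Bounded effects.** Suppose $|H|\le b$ in both literatures. Let $g$ be the density of $N(0,1/n)*\sigma$. For $r=C\sqrt\Lambda$ with $C$ large, $\int_{|x|>r}(1+|x|)|g|\le d$.

Let $Q$ be the distribution function of $S$, so that $F(z)=\int_0^\infty Q(x)g(z-x)\,dx$. By the description of $S$ in Step 4,

$$F^{(n)}(z)=c_n\,g(z)+\int_0^\infty Q^{(n)}(x)\,g(z-x)\,dx,$$

where $Q^{(n)}$ is bounded on $(0,\infty)$ and $c_1=1$.

By (8), $|F|\le d^{1-o(1)}$ within distance one of $(-\infty,l]$. Cauchy's estimate gives the same bound for $F^{(n)}$ on $(-\infty,l]$. Hence $|g(z)|\le d^{1-o(1)}+C\int_{-r}^z|g|$ on $[-r,l]$. Since $e^{Cr}=d^{-o(1)}$, Gronwall's inequality gives $|g|\le d^{1-o(1)}$ on that interval.

The function $E(x)=e^{nx^2/2}g(x)$ is entire, and its $k$th Taylor coefficient is at most $C(nb)^k/k!$ in absolute value. Fix a small $\eta>0$. For small $d$, the Taylor polynomial of degree $\lceil\eta\Lambda\rceil$ is within $d$ of $E$ on $[-r,r]$. On $[l-\eta\sqrt\Lambda,\,l]$, this polynomial is at most $d^{1-n\eta^2-o(1)}$ in absolute value.

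By Chebyshev's extremal property, a polynomial of degree $k$ bounded by one on a subinterval of $[-r,r]$ of length $\ell$ is bounded by $(8r/\ell)^k$ on $[-r,r]$. Therefore

$$|g|\le|E|\le d^{\,1-n\eta^2-\eta\log(C/\eta)-o(1)}\quad\text{on }[-r,r].$$

As $\eta$ is arbitrary, $\int(1+|x|)|g|\le d^{1-o(1)}$. The same bound holds for $\phi*\sigma=N(0,1-1/n)*g$. It then holds for $|a-a'|$, for $|\delta-\delta'|$ by (7), and for the differences in (11). All three parameters therefore differ by at most $d^{1-o(1)}$.

**Step 6: The estimator.** The functions defining the observable moments form a VC-subgraph class, with an envelope whose second moment is bounded on $\mathcal P$. For such a class, the largest sampling error $d_N$ satisfies $\mathbb Ed_N\le CN^{-1/2}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

The population moments are continuous in $z$ and vanish at infinity. So $\mathcal P$ has a countable subset that is dense in the supremum distance between moments. Select its first member whose distance from the sample moments is within $1/N$ of the infimum, and report that member's $\delta$, $\mathbb E(\Theta)$ and $\mathbb E(\gamma)$. For (b), do the same within the bounded subclass.

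The selected moments are within $2d_N+1/N$ of the true ones. Steps 3–5 and Jensen's inequality give the stated rates. Finally, the sample mean of $\hat X$ estimates $\mathbb E(\gamma_h)$ at rate $N^{-1/2}$, because $\mathbb E(\hat X^2\mid D=1)\le b^2$. ∎
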